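# *How Small a Group Can an Oracle Protect?* Tight Group-Size Regret in Smoothed Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of a subgroup depends on its size when groups and hypotheses are accessible only through an optimization oracle. For smoothed contexts and VC classes, the known bound is of order $\sqrt T$, which says nothing about groups with fewer than $\sqrt T$ members. We correct each group's accumulated gradient by its own second moment and obtain regret $\tilde O(\min\{T_g,(TT_g)^{1/4}\})$ for all groups at once, where $T_g$ is the group's size. We then prove that these exponents are optimal, even with quasi-polynomially many oracle calls. Oracle-efficient learners can therefore protect groups down to size $T^{1/3}$ and no further. It also follows that the optimal oracle-efficient mistake bound for realizable smoothed classification has exponent $1/3$.

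## 1 Introduction

A predictor can be accurate on average and still fail a minority. Online multi-group learning addresses this by requiring low regret on each of many overlapping groups. When the groups and hypotheses can be listed, a group that appears $T_g$ times can be guaranteed regret $\tilde O(\sqrt{T_g})$ [2].

Rich families of groups cannot be listed. Deng, Hsu and Liu [3] therefore access them through an optimization oracle. For $\sigma$-smooth contexts and VC dimension $d$, they obtain regret $\tilde O(\sqrt{dT/\sigma})$ over $T$ rounds. Their bounds in terms of $T_g$ require finite classes and additional structure. This leaves the following problem open:

> *Can an oracle-efficient learner give every group a regret that is sublinear in the group's own size? If not, what is the best it can do?*

Our starting point is the idea of Kolahdouzi, Gunes and Etemad [1] that normalizing by squared gradients keeps a dominant subgroup from controlling the updates. In our setting, the random fluctuations of a large group can exceed the whole signal of a small one, so the oracle overlooks the small group. We put second-moment normalization in a form that the oracle can evaluate.

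We make three contributions. (**1**) We give an oracle-efficient algorithm with regret $\tilde O(\min\{T_g,(TT_g)^{1/4}\})$. For i.i.d. contexts it attains the square-root rate in the group size. (**2**) We prove a lower bound with the same exponents for every fixed $\sigma<1$. (**3**) For realizable smoothed classification, we improve the general oracle-efficient mistake bound from $\tilde O(\sqrt T)$ to $\tilde O(T^{1/3})$ and show that this exponent is optimal.

## 2 Related work

**Group fairness.** Blum and Lykouris [2] obtain subgroup regret from sleeping experts. Acharya et al. [4] avoid listing hypotheses but still list the groups. The closest work is [3], whose oracle and two-player scheme we adopt. Its size-dependent results build on the structured perturbations of [5]. Okoroafor [6] obtains online multi-group regret $\tilde O(\sqrt{dT})$ from an oracle when the inputs are independent.

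**Smoothed online learning.** Smoothness makes VC classes learnable online [7], and oracle-efficient algorithms attain regret of order $\sqrt T$ [8, 9]. In the realizable case, empirical risk minimization (ERM) makes $\tilde\Theta(\sqrt T)$ mistakes in the worst case [10], while linear classes admit efficient logarithmic bounds [11]. The oracle lower bounds in [8, 9], which follow [12], concern small $\sigma$. Trade-offs between mistakes and oracle calls without smoothing appear in [13]. To our knowledge, neither side of the $T^{1/3}$ bound was known.

**Borrowed tools.** We use the Poisson perturbation of [8] and offset symmetrization [14]. Penalizing squared regret over a grid of learning rates comes from Squint and MetaGrad [15, 16], and our combining step is ML-Prod [17]. Lemma 2 is a variant of an estimate for random polytopes in [18]. The new steps are the second-order stability bound in Lemma 1 and the recursive construction behind Lemma 3.

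## 3 Method

### 3.1 Preliminaries

**Protocol.** Let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ be the groups and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ the hypotheses. Let $d\ge1$ bound the sum of their VC dimensions. The learner knows $T,d,\sigma$ and can sample from a base measure $\mu$.

In round $t$, the adversary uses the history to choose a law for $(x_t,y_t)$. Its $x$-marginal must have density at most $1/\sigma$ with respect to $\mu$. The learner sees $x_t$, predicts $\hat y_t\in\{\pm1\}$, and then sees $y_t$. Define
$$T_g=\sum_t g(x_t),\qquad \mathrm{opt}_g=\min_{h\in\mathcal H}\sum_t g(x_t)\mathbf 1[h(x_t)\ne y_t],$$
$$\mathrm{Reg}(g)=\sum_t g(x_t)\mathbf 1[\hat y_t\ne y_t]-\mathrm{opt}_g .$$

**Gradients and second moments.** For $f=gh$ and $z=(x,\hat y,y)$, let
$$r(f,z)=g(x)\big(\mathbf 1[\hat y\ne y]-\mathbf 1[h(x)\ne y]\big)=-\hat y\,y\,\mathbf 1[f(x)=-\hat y].$$
This is coordinate $f$ of the gradient seen by a player who mixes over pairs $(g,h)$ to expose the learner's regret. Write
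$$R(f)=\sum_t r(f,z_t),\qquad V(f)=\sum_t r(f,z_t)^2\le T_g .$$

**Oracle.** Given a finite multiset of points $z_i$ with real weights $a_i$, the oracle returns a pair $(g,h)$ maximizing $\sum_i a_i r(gh,z_i)$. When $\mathcal G=\{\mathcal X\}$, this is weighted ERM. The learner can evaluate returned pairs but has no other access to the classes. Since
$$r(f,(x,\hat y,y))^2=r(f,(x,\hat y,-\hat y)),$$
the objective may also contain squared gradients. We make the usual measurability assumptions.

**Standard facts.**

- **(F1)** By Sauer's lemma, the functions $gh$ have at most $(K+1)^d$ restrictions to any $K$ points.
- **(F2)** If $\kappa>0$ and $\mathbb E e^{\kappa Y_i}\le e^{c}$ for $i\le M$, then $\mathbb E\max_iY_i\le(\ln M+c)/\kappa$.
- **(F3)** A Poisson process $\Pi$ of intensity $kD$ satisfies Mecke's identity [19, Theorem 4.1]. For bounded $\phi$, it reads $\mathbb E\sum_{z\in\Pi}\phi(z,\Pi)=k\,\mathbb E_{z\sim D}\mathbb E\,\phi(z,\Pi+\delta_z)$.
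- **(F4)** For a sum sampled from a finite population, exponential moments without replacement are at most those with replacement [20, Theorem 4].

### 3.2 Second-moment analysis of the perturbed leader

We want to control the normalized score $R(f)/V(f)^{1/4}$. This ratio is not a valid oracle objective. However, for $V,W>0$,
$$\min_{\lambda>0}\big\{\lambda V+(W/\lambda)^{1/3}\big\}=4\cdot3^{-3/4}(WV)^{1/4}.$$
It therefore suffices to control $R-\lambda V$ over a grid of $\lambda$, and these are valid objectives. Each group is then served by the $\lambda$ that suits its own second moment.

**Algorithm.** Fix $\delta\in(0,1)$ and set
$$\Lambda=d\ln\frac{eT}{\sigma\delta},\qquad W=\frac{T\Lambda^2}{\sigma}.$$
For each $\lambda\in\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$ we run two copies, both with gain $u(f,z)=r(f,z)-\lambda r(f,z)^2$. Let $J$ be the total number of copies.

A copy's perturbation $\Pi$ consists of $\mathrm{Poisson}(n)$ independent points $(z,\xi)$. In each point, $x\sim\mu$ and $\hat y,y$ are independent uniform signs.

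- In the *signed* copy, $\xi$ is an independent uniform sign and $n=(T/(\lambda\sigma))^{2/3}\Lambda^{1/3}$.
- In the *unsigned* copy, $\xi=1$ and $n=T/\sigma$.

The leader $f_t(\Pi)$ is the oracle's maximizer in
$$\Psi_{t-1}(\Pi)=\max_f\Big[\sum_{t'<t}u(f,z_{t'})+\sum_{(z,\xi)\in\Pi}\xi\,u(f,z)\Big].$$
Each copy $j$ has a weight $w_j$, initially $1$. Round $t$ has three steps.

1. Each copy computes $T^2$ leaders from fresh independent perturbations.
2. Among the leaders with $f(x_t)\neq0$, choose one with probability proportional to its copy's $\lambda_jw_j$, and predict $f(x_t)$. If there is none, predict $+1$.
3. Let $\hat r_{j,t}$ be the average of $r(f,z_t)$ over the leaders of copy $j$. Multiply $w_j$ by $1+\lambda_j\hat r_{j,t}/2$.

This takes $O(T^2\log T)$ oracle calls per round, on inputs of expected size $\mathrm{poly}(T,\Lambda,1/\sigma)$.

Fix a copy. Let $\mathbb E_\Pi$ average over an independent perturbation, and let $\mathbb E_{t-1}$ condition on everything before round $t$. Define
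$$\Phi_t=\mathbb E_\Pi\Psi_t(\Pi),\qquad \bar r_t=\mathbb E_\Pi\, r(f_t(\Pi),z_t),\qquad v_t=\mathbb E_\Pi\, r(f_t(\Pi),z_t)^2,$$
$$e_t=\Phi_t-\Phi_{t-1}-(\bar r_t-\lambda v_t).$$

**Lemma 1.** *We have $0\le e_t\le2$ and*
$$\mathbb E_{t-1}e_t\le\frac\lambda8\,\mathbb E_{t-1}v_t+\omega,\qquad\text{where }\ \omega=\frac{256\,d\ln(n+1)}{\lambda\sigma n}.$$

*Proof.* Write $\Pi+z$ for $\Pi$ with the point $(z,+1)$ added. Then $\Psi_t(\Pi)=\Psi_{t-1}(\Pi+z_t)$. Comparing maximizers gives
$$u(f_t(\Pi),z_t)\le\Psi_t(\Pi)-\Psi_{t-1}(\Pi)\le u(f_t(\Pi+z_t),z_t).\tag{1}$$
Since $u\in[-1-\lambda,1-\lambda]$, we get $0\le e_t\le2$.

Let $D$ be the conditional law of $z_t$, and put $k=\sigma n/8$ and $\theta=\lambda/8$. Relative to $\mu$ times counting measure, $kD$ has density at most $n/8$. The points of $\Pi$ with $\xi=1$ have intensity at least $n/8$. So $\Pi$ is the sum of a Poisson process $\Pi'$ of intensity $kD$, with all signs $+1$, and an independent remainder.

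Condition on the remainder and apply (F3) to the right side of (1). With $\hat f=f_t(\Pi)$, this gives
$$\mathbb E_{t-1}e_t\le\frac1k\,\mathbb E\Big[\sum_{z\in\Pi'}u(\hat f,z)-k\,\mathbb E_{D}u(\hat f,\cdot)\Big]\le\theta\,\mathbb E_{t-1}v_t+\frac Zk,$$
where
$$Z=\mathbb E\sup_f\Big[\sum_{z\in\Pi'}u(f,z)-k\,\mathbb E_D(u+\theta r^2)(f,\cdot)\Big].$$

By Jensen's inequality, replacing $k\mathbb E_D$ by a sum over an independent copy of $\Pi'$ can only increase $Z$. The union of the two processes has $K\sim\mathrm{Poisson}(2k)$ points. Given the union, independent uniform signs $\chi$ assign its points to the two processes. Each point contributes
$$\chi\,(u+\theta r^2/2)-\theta r^2/2 .$$
Since $|u+\theta r^2/2|\le2|r|$, its exponential moment at $\kappa=\theta/4$ is at most $\exp(2\kappa^2r^2-\kappa\theta r^2/2)=1$. By (F1), (F2) and Jensen's inequality, $Z\le4d\ln(2k+1)/\theta$. Hence $Z/k\le\omega$. ∎

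Lemma 1 bounds the instability of the leader by its own second moment, up to an error of order $1/(\lambda n)$. The penalty $\lambda r^2$ absorbs the first term. This allows a much smaller perturbation, which no longer drowns out small groups.

**Theorem 1.** *There is a universal constant $C$ such that, with probability at least $1-\delta$, every $f=gh$ satisfies both*
$$R(f)\le C\big((W\,V(f))^{1/4}+W^{1/3}\big),\tag{2}$$
$$R(f)\le C\Big(\sqrt{\Lambda\,\big(V(f)+T\mu(g)/\sigma\big)}+\Lambda\Big).\tag{3}$$

*Proof.* Assume $\Lambda\le T$, since otherwise both bounds follow from $R(f)\le T$. We establish three events, each failing with probability at most $\delta/3$.

*Stability.* Let $Y_t=(e_t-\lambda v_t/2)/4$. Then $|Y_t|\le1/2$, so $Y_t^2\le(e_t+\lambda v_t/2)/8$. By Lemma 1,
$$\mathbb E_{t-1}\exp(Y_t)\le1+\mathbb E_{t-1}(Y_t+Y_t^2)\le1+\tfrac38\mathbb E_{t-1}e_t-\tfrac\lambda{16}\mathbb E_{t-1}v_t\le\exp(3\omega/8).$$
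Markov's inequality and a union bound give, for all copies,
$$\sum_t(e_t-\lambda v_t/2)\le\tfrac32T\omega+4\ln(3J/\delta).\tag{4}$$

*Weights.* Let $A_\pm$ be the sum over $j$ of $\lambda_jw_j$ times the fraction of copy $j$'s leaders with $f(x_t)=\pm1$. Then
$$\sum_j\lambda_jw_j\hat r_{j,t}=-\hat y_ty_tA_{-\hat y_t}.$$
The learner predicts $\pm1$ with probability proportional to $A_\pm$. So this quantity has mean zero given the leaders and $(x_t,y_t)$. Thus $\sum_jw_j$ is a positive martingale, and by Markov's inequality its final value is at most $3J/\delta$ outside an event of probability $\delta/3$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every copy then satisfies
$$\sum_t(\hat r_t-\lambda\hat r_t^2/2)\le\frac{2\ln(3J/\delta)}{\lambda}.\tag{5}$$

*Sampling.* Given the past, the leaders are independent of $x_t$. Apply Hoeffding's inequality to the two fractions with $f(x_t)=\pm1$. For all rounds and copies, $|\hat r_t-\bar r_t|=O(\sqrt\Lambda/T)$. The map $x\mapsto x-\lambda x^2/2$ is $2$-Lipschitz on $[-1,1]$, and $\bar r_t^2\le v_t$. So (5) gives $\sum_t(\bar r_t-\lambda v_t/2)\le O(\Lambda/\lambda)$. Adding (4),
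$$\Phi_T-\Phi_0\le O\Big(\frac\Lambda\lambda+\frac{T\Lambda}{\lambda\sigma n}\Big).\tag{6}$$

*Signed copies.* The perturbation has mean zero, so $\Phi_T\ge R(f)-\lambda V(f)$. Since $|u|\le2$, (F1) and (F2) give
$$\Phi_0\le\min_{\kappa>0}\Big\{\frac{d\ln(n+1)}\kappa+2\kappa n\Big\}=O(\sqrt{n\Lambda}).$$
Substituting the value of $n$ in this bound and in (6),
$$R(f)\le\lambda V(f)+O\big((W/\lambda)^{1/3}+\Lambda/\lambda\big).$$
Let $\lambda_*=\min\{1,W^{1/4}V(f)^{-3/4}\}$. Since $V(f)\le T$, we have $\lambda_*\ge\sqrt{\Lambda/T}$, and therefore $\Lambda/\lambda_*\le(W/\lambda_*)^{1/3}$. A grid point within a factor two of $\lambda_*$ gives (2).

*Unsigned copies.* The perturbation of $f$ has mean $-\lambda n\mu(g)/2$, so $\Phi_T\ge R(f)-\lambda V(f)-\lambda n\mu(g)/2$. Given its $x$ and $\hat y$, each point contributes $(\chi-\lambda)r^2$ for a uniform sign $\chi$. Applying (F2) with $\kappa=2\lambda$ gives $\Phi_0\le d\ln(n+1)/(2\lambda)$. By (6),
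$$R(f)\le\lambda\big(V(f)+T\mu(g)/\sigma\big)+O(\Lambda/\lambda).$$
Optimizing over the grid gives (3). If the balancing value of $\lambda$ is below $1/T$, then (3) already follows from $R(f)\le T$. ∎

**Corollary 1.** *On the same event, every group satisfies*
$$\mathrm{Reg}(g)\le O\big((W\,\mathrm{opt}_g)^{1/4}+W^{1/3}\big)\quad\text{and}\quad\mathrm{Reg}(g)\le O\big(\min\{T_g,(WT_g)^{1/4}\}\big).$$
*In particular, with $\mathcal G=\{\mathcal X\}$ and realizable labels, the learner makes $O((T\Lambda^2/\sigma)^{1/3})$ mistakes.*

*Proof.* Let $h$ be optimal on $g$ and assume $R=R(gh)\ge0$. A round with $r=-1$ is a mistake of $h$ in $g$, so $V\le R+2\,\mathrm{opt}_g$. Substituting in (2) and solving for $R$ gives the first bound. The second follows from $\mathrm{opt}_g\le T_g$ when $T_g\ge W^{1/3}$, and from $R\le T_g$ otherwise. ∎

For i.i.d. contexts we have $\sigma=1$ and $T\mu(g)=\mathbb ET_g$. Then (3) gives regret $O(\sqrt{\Lambda(T_g+\mathbb ET_g)}+\Lambda)$.

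### 3.3 Oracle complexity analysis

We now show that the exponents in Corollary 1 cannot be improved for any fixed $\sigma<1$. The proof builds a small class $\mathcal C\subseteq\{\pm1\}^N$ from a long sequence of families, in which each family hides all later ones from the oracle.

For $u\in[-1,1]^U$ and $w\in\mathbb R^U$, let
$$I(u)=\sum_i\frac{(1+u_i)\ln(1+u_i)+(1-u_i)\ln(1-u_i)}2,\qquad\Gamma(w)=\sum_i\ln\cosh w_i .$$
These functions are convex conjugates. Thus $\langle w,u\rangle\le I(u)+\Gamma(w)$, with equality at $u=\tanh w$. Also,
$$I(\tanh w)=\sum_i\int_0^{|w_i|}x\,\mathrm{sech}^2x\,dx\ \ge\ \max\Big\{\tfrac12\sum_iw_i^2\,\mathrm{sech}^2w_i,\ \tfrac15\sum_i\min(w_i^2,1)\Big\}.\tag{7}$$
As $t$ grows from $0$ to $\infty$, $I(\tanh(tw))$ increases continuously from $0$ to $|\mathrm{supp}\,w|\ln2$.

Call $E\subseteq\{\pm1\}^U$ **$\rho$-rich** if $\max_{c\in E}\langle w,c\rangle\ge\langle w,u\rangle$ for all $w$ and all $u$ with $I(u)\le\rho$. A product of $\rho$-rich sets on disjoint coordinates is $\rho$-rich, because restricting $u$ cannot increase $I$.

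**Lemma 2.** *Let $|U|\le N$ and $q>0$. A list of at least $2((N+1)^2+q)\,e^{\rho+4\sqrt\rho+8}$ independent uniform vectors in $\{\pm1\}^U$ is $\rho$-rich with probability at least $1-e^{-q}$.*

*Proof.* See Appendix A. ∎

**Construction.** Take integers $s\ge1$, $L,q\ge2$ and $P$, with
$$\Delta=100s^2Lq,\qquad P\ge10sL\Delta,\qquad N=P^s\le e^q,\qquad m=L^s .$$
Consider the $L$-ary tree of depth $s$. Its nodes are words over $[L]$, and its $m$ leaves are ordered lexicographically.

Draw a uniform bijection $\pi:[P]^s\to[N]$. The *block* $B_\alpha$ of a node $\alpha$ is the image of all words in $[P]^s$ with prefix $\alpha$. The block of a leaf $\tau$ is a single point $i_\tau$. Give that point an independent uniform label $b_\tau$.

Let $\alpha=\beta a$ be a node of depth $j\ge1$, with parent $\beta$ and last letter $a$. Its *shell* is $B_\beta\setminus B_\alpha$. Its *budget* is
$$\rho_\alpha=(jL-a+1)\Delta\le sL\Delta .$$
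Budgets fall by $\Delta$ from one sibling to the next, and they increase with depth.

A point in the shell of $\alpha$ is *pinned* if it equals $i_\tau$ for a leaf $\tau$ in the subtree of an earlier sibling of $\alpha$. The other shell points are *free*. Let $E_\alpha$ be a list of $\lfloor e^{\rho_\alpha+\Delta/2}\rfloor$ sign vectors on the shell. They equal the labels at pinned points and have independent uniform entries at free points.

The shells along the path to a leaf $\tau$ partition $[N]\setminus\{i_\tau\}$. Let $\mathcal C_\tau$ be the product of their lists, with both signs allowed at $i_\tau$. Put $\mathcal C=\bigcup_\tau\mathcal C_\tau$. The construction has four properties.

- **(P1)** Every $c\in\mathcal C_\tau$ has $c(i_{\tau'})=b_{\tau'}$ for all $\tau'<\tau$. Hence the last family contains a vector $c^*$ that agrees with every label.
- **(P2)** The label $b_\tau$ is independent of $\pi$, the earlier labels, and the families $\mathcal C_{\tau'}$ with $\tau'\le\tau$, taken together.
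- **(P3)** Counting repetitions, $\mathcal C$ has at most $2L^se^{s(sL\Delta+\Delta/2)}\le e^{2s^2L\Delta}$ vectors.
- **(P4)** With probability at least $1-2me^{-q}$, every $E_\alpha$ is $\rho_\alpha$-rich on its free points.

For (P4), note that $4\sqrt{\rho_\alpha}\le0.4\Delta$ and $\ln4+8+\ln((N+1)^2+q)\le8q\le0.1\Delta$. So Lemma 2 applies to each of the at most $2m$ lists.

Let $\mathcal F_\tau$ be generated by the blocks and lists of all nodes on paths to leaves $\tau'\le\tau$, together with the labels of those leaves. It may also include any randomness independent of the construction.

**Lemma 3.** *Let $w\in\mathbb R^N$ be $\mathcal F_\tau$-measurable, and suppose the lists on the path to $\tau$ are rich as in (P4). Conditionally on $\mathcal F_\tau$, with probability at least $1-3me^{-q}$,*
$$\max_{c\in\mathcal C_\tau}\langle w,c\rangle\ge\max_{c\in\mathcal C_{\tau'}}\langle w,c\rangle\qquad\text{for all }\tau'>\tau .$$

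*Proof.* Every later leaf lies in the subtree of a later sibling $\alpha'=\beta a'$ of some node $\alpha=\beta a$ on the path to $\tau$. There are at most $sL\le m$ such nodes $\alpha'$. Fix one, write $B'=B_{\alpha'}$, and call the families in its subtree *future*. It suffices to bound the failure probability for these families by $3e^{-q}$.

*Reduction.* Outside $B_\beta$, the current and future families have the same product factors. Restrict $\mathcal C_\tau$ to vectors with $c(i_\tau)=b_\tau$. All the families then agree on the points $i_{\tau''}$ with $\tau''\le\tau$. So we only need to compare them on
$$U=B_\beta\setminus\{i_{\tau''}:\tau''\le\tau\},$$
which contains $B'$. Restrict $w$ to $U$.

*The current family.* On $U$, it is the product of the lists of $\alpha$ and of its descendants on the path, each restricted to its free points. Their budgets are at least $\rho:=\rho_\alpha$, so the product is $\rho$-rich.

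If $|\mathrm{supp}\,w|\ln2\le\rho$, it attains $\|w\|_1$ and we are done. Otherwise, rescale $w$ by a positive factor so that $I(\tanh w)=\rho$. The current family then attains at least
$$\langle w,\tanh w\rangle=\Gamma(w)+\rho.\tag{8}$$

*The block $B'$ carries little weight.* Given $\mathcal F_\tau$, the set $B'$ is a uniform subset of size $|B_\beta|/P$ of $B_\beta\setminus(B_{\beta1}\cup\dots\cup B_{\beta a})$. Each point is included with probability at most $2/P$. By (7), the sum
$$X=\sum_{i\in B'}\min(w_i^2,1)$$
has mean at most $10\rho/P\le1$. Its terms lie in $[0,1]$, so (F4) gives $\mathbb Ee^X\le e^{e-1}\le e^2$. Thus $X\le2q$, except with probability $e^{-q}$.

Now also condition on $\pi$, and assume $X\le2q$. Index the two signs at a future leaf $\tau'$ as $b_{\tau'}$ and $-b_{\tau'}$. Each indexed future vector is then uniform on $U$, since its entries there come from distinct unrevealed labels and free bits. We bound its inner product with $w$ in three parts.

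*Points in $U\setminus B'$.* Here the vector comes from the single list $E_{\alpha'}$, whose length is at most $e^{\rho-\Delta/2}$. By the exponential Markov inequality and a union bound, except with probability $e^{-q}$, every member of this list contributes at most
$$\Gamma(w|_{U\setminus B'})+\rho-\Delta/2+q .$$

*Points in $B'$ with $|w_i|>1$.* There are at most $2q$ of them, and $|w_i|\le\ln\cosh w_i+\ln2$. They contribute at most $\Gamma(w|_{B'})+2q$.

*Points in $B'$ with $|w_i|\le1$.* Their squared weights sum to at most $2q$. By Hoeffding's inequality and (P3), except with probability $e^{-q}$, every future vector gains at most
$$\sqrt{4q\,(2s^2L\Delta+q)}\le0.4\Delta$$
from these points.

The three parts total at most $\Gamma(w)+\rho-0.1\Delta+3q$, which is less than (8). ∎

Lemma 3 lets the budgets of the deeper levels be restored each time the path enters a new block. This is why $L^s$ families can be hidden in a class whose log-size is only polynomial in $s,L,q$.

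**Theorem 2.** *Fix $\sigma\in(0,1)$, $\varepsilon\in(0,1/3)$ and $a_0\ge1$. There is a constant $A$ such that the following holds for all large $T$. Consider any randomized learner that makes at most $Q=\exp((\ln T)^{a_0})$ oracle calls. In each case below there are a $\sigma$-smooth instance and an exact oracle for it, with a single group $g$ and $\ln|\mathcal H|\le(\ln T)^A$.*

*(a) For any $S\in[T^{1/3},T]$, the instance has $\mathbb ET_g\le S$ and $\mathbb E\,\mathrm{Reg}(g)\ge T^{-\varepsilon}(TS)^{1/4}$.*

*(b) For any positive integer $S\le T^{1/3-\varepsilon}$, the instance is realizable, has $T_g\le S$, and has $\mathbb E\,\mathrm{Reg}(g)\ge S/4$.*

*Proof.* *Parameters.* Set
$$q=\lceil\ln Q+3\ln T\rceil,\qquad L=\lceil(\ln T)^{A'}\rceil,\qquad P=L^2\lceil(\ln T)^{a_0+4}\rceil .$$
Choose the constant $A'$ so large that $L\ge P^{(1-\varepsilon)/2}$. Then $m\ge N^{(1-\varepsilon)/2}$. In both cases we will choose $s$ with $N\le T$, so $s\le\ln T$. The conditions of the construction then hold for large $T$, and (P3) makes $\ln|\mathcal C|$ polylogarithmic in $T$.

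*Instance.* Let $\mathcal X=\{0\}\cup[N]$, with $\mu(0)=\sigma$ and $\mu(i)=p:=(1-\sigma)/N$ for $i\in[N]$. Let $g=[N]$. Let $\mathcal H$ be $\mathcal C$, extended by $c(0)=+1$. The label of $0$ is always $+1$.

An oracle call maximizes an affine function over $\mathcal C$. The oracle breaks ties by the earliest family and then lexicographically, and it returns the whole vector.

Time is divided into stages indexed by leaves. A round of stage $\tau$ presents $i_\tau$ with probability $p$, and presents $0$ otherwise. Rounds after the last stage present $0$. Both distributions are $\sigma$-smooth.

*Ideal game.* Consider the game in which, during stage $\tau$, the oracle searches only the families up to $\mathcal C_\tau$. Include the coins of both players in $\mathcal F_\tau$. In this game, the queries of stage $\tau$ and their number are $\mathcal F_\tau$-measurable.

The real and ideal games agree until a later family is strictly better on some query. By (P4) and Lemma 3, this has probability at most
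$$(3Q+2)me^{-q}\le5/T^2 .$$
Their expected regrets against $c^*$ therefore differ by at most $10/T$. By (P2), the ideal learner in stage $\tau$ learns about $b_\tau$ only through that stage's labels.

*Case (a).* Take the least $s\ge1$ with $N\ge T/S$. Then $N\le PT/S\le T$. Use all $m$ stages, each of length $\ell=\lfloor T/m\rfloor$. Then $\mathbb ET_g\le Tp\le S$. Put
$$\nu=\ell p,\qquad\gamma=\min\Big\{\frac12,\frac1{4\sqrt\nu}\Big\}.$$
Each appearance of $i_\tau$ independently receives the label $b_\tau$ with probability $(1+\gamma)/2$.

The laws of a stage's observations under $b_\tau=\pm1$ have Kullback–Leibler divergence
$$\nu\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\nu\gamma^2\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/3$. Within a stage, each arrival is independent of the past. So, given that a round presents $i_\tau$, the ideal learner predicts $-b_\tau$ with probability at least $1/3$. Such a prediction has expected excess loss $\gamma$. The expected regret is therefore at least
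$$\frac{m\nu\gamma}3=\min\Big\{\frac{m\nu}6,\ \frac{\sqrt{m\cdot m\nu}}{12}\Big\}.$$
We have $m\nu\ge Tp/2\ge(1-\sigma)S/(2P)$ and $m\ge(T/S)^{(1-\varepsilon)/2}$. Also $S\ge(TS)^{1/4}$, because $S\ge T^{1/3}$. Both terms are thus at least $T^{-\varepsilon/4}(TS)^{1/4}/\mathrm{polylog}(T)$. For large $T$, this exceeds the claimed bound by more than $10/T$.

*Case (b).* Take the greatest $s$ with $N\le(1-\sigma)T^{2/3}/2$. Then $m\ge T^{(1-\varepsilon)/3}/\mathrm{polylog}(T)\ge S$. Use the first $S$ stages, each of length $\lceil1/p\rceil\le T^{2/3}$. Label $i_\tau$ by $b_\tau$. After its first appearance, present only $0$ for the rest of the stage.

The sequence is realized by $c^*$, and $T_g\le S$. Each $i_\tau$ appears with probability at least $1-1/e$, and the ideal learner then errs with probability $1/2$. The real expected regret is at least $0.3S-10/T\ge S/4$.

In both cases, averaging fixes one outcome of the construction with at least the stated regret. ∎

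Theorem 2(b) rules out any guarantee of the form $\mathrm{poly}(d,\log T)\,T_g^{1-c}$ with $c>0$. The obstacle is oracle access alone, since a learner that lists $\mathcal H$ has regret $\sqrt{T_g}\,\mathrm{polylog}(T)$ on the same instances [2].

The proof is unchanged when $\mathcal G=\{\mathcal X\}$, because every hypothesis is correct at $0$. It therefore also gives a lower bound of $\Omega(T^{1/3-\varepsilon})$ mistakes for realizable classification with a weighted ERM oracle. This matches the exponent in Corollary 1.

## 4 Conclusion

Second-moment normalization, written as a family of linear penalties, gives oracle-efficient subgroup regret $\tilde O(\min\{T_g,(TT_g)^{1/4}\})$ under smoothing. No learner with quasi-polynomially many oracle calls improves these exponents. The threshold group size, and the optimal realizable mistake bound, both have exponent $1/3$.

The algorithm needs samples from the base measure. The lower bound concerns black-box access to classes of polylogarithmic VC dimension, so particular classes may allow better rates. We do not claim that the dependence on $d$ or $\sigma$ is optimal.

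## References

[1] M. Kolahdouzi, H. Gunes, A. Etemad. Some optimizers are more equal: Understanding the role of optimizers in group fairness. NeurIPS, 2025.

[2] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.

[3] S. Deng, D. Hsu, J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. NeurIPS, 2024.

[4] K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth, J. Ziani. Oracle efficient algorithms for groupwise regret. ICLR, 2024.

[5] G. Wang, Z. Hu, V. Muthukumar, J. Abernethy. Adaptive oracle-efficient online learning. NeurIPS, 2022.

[6] P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

[7] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.

[8] N. Haghtalab, Y. Han, A. Shetty, K. Yang. Oracle-efficient online learning for smoothed adversaries. NeurIPS, 2022.

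[9] A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.

[10] A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. COLT, 2024.

[11] A. Block, M. Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. NeurIPS, 2022.

[12] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.

[13] I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. 2025.

[14] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[15] W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.

[16] T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.

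[17] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.

[18] M. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. Random Structures & Algorithms, 1992.

[19] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## Appendix A: Proof of Lemma 2

Fix $w$ and $u$ with $I(u)\le\rho$. We first show that a uniform sign vector $c$ satisfies
$$\Pr\big[\langle w,c\rangle\ge\langle w,u\rangle\big]\ge p_0:=\tfrac12e^{-\rho-4\sqrt\rho-8}.\tag{9}$$
Let $\rho'=(1+\sqrt{1+\rho})^2$. Then $\rho'-2\sqrt{\rho'}=\rho$ and $\sqrt{\rho'}\le\sqrt\rho+2$.

Suppose first that $|\mathrm{supp}\,w|\ln2\le\rho'$. Then $c$ matches the signs of $w$ on its support with probability at least $e^{-\rho'}\ge p_0$, which gives (9).

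Otherwise, rescale $w$ by a positive factor so that $I(\tanh w)=\rho'$. Put $Y=\langle w,c\rangle-\Gamma(w)$, and consider the product measure with density $e^Y$ relative to the uniform measure. Under it, $Y$ has mean $\rho'$. By (7), its variance is
$$\sum_iw_i^2\,\mathrm{sech}^2w_i\le2\rho' .$$
By Chebyshev's inequality, the event $|Y-\rho'|\le2\sqrt{\rho'}$ has probability at least $1/2$ under this measure. Its uniform probability is therefore at least $\frac12e^{-\rho'-2\sqrt{\rho'}}\ge p_0$. On this event,
$$\langle w,c\rangle\ge\rho+\Gamma(w)\ge I(u)+\Gamma(w)\ge\langle w,u\rangle,$$
which proves (9).

By Sauer's lemma, halfspaces cut at most $(2^N+1)^{N+1}\le e^{(N+1)^2}$ distinct subsets from the cube. A list of $M\ge((N+1)^2+q)/p_0$ independent vectors misses one of the subsets in (9) with probability at most
$$e^{(N+1)^2}e^{-Mp_0}\le e^{-q}.$$
If it misses none of them, it is $\rho$-rich. ∎
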